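# Algebraic decay of disorder in strongly leaky pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how synchronized clusters grow among $N$ identical leaky oscillators with global coupling. The initial voltages are uniformly random, a cluster of size $j$ fires a pulse $j/N$, and absorbed oscillators do not fire. Rate equations predict that the cluster density $c(t)$ decays exponentially. We prove that this prediction is exact in the first period, but that for sufficiently strong leak the true decay is algebraic. For each $\alpha>0$ and all large enough leak rates, with $N\to\infty$ taken first, $c(t)$ eventually lies between constant multiples of $t^{-1-\alpha}$ and $t^{-1}$. In the same regime, the fraction of oscillators in clusters of size at most $t$ is of exact order $1/t$.

## I. Introduction

A population of pacemaker cells is useful only once its members fire together. It matters, then, how long the last of them stay out of step.

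Peskin modeled such cells as leaky integrate-and-fire oscillators [1], and Mirollo and Strogatz proved that identical oscillators of this kind synchronize from almost every initial state [2]. Bottani showed how additive pulses let large groups capture small ones [3]. None of this determines how many groups remain at a given time.

O'Keeffe, Krapivsky and Strogatz approached that question through aggregation theory [4], and O'Keeffe extended their rate equations to nonlinear charging curves [5]. He found that the cluster density falls by a fixed factor in every period, and that a stronger leak makes it fall faster. The derivation assumes that clusters are spread uniformly in voltage at the start of each period. Late disagreements with simulation were attributed to the small number of surviving clusters.

Other work treats neighboring problems. Gwon and Cho found scaling exponents for a variant in which the voltages are randomized after each firing [6]. O'Keeffe studied the probability of eventual synchrony for linear and convex charging [7]. In continuum models where every oscillator crossing threshold emits a pulse, an increasing phase response makes the firing rate blow up in finite time [8,9]. We know of no rigorous decay law for the model of [5].

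Could a better closure of the rate equations give the correct exponential rate? We show that for sufficiently strong leak it cannot. In the limit $N\to\infty$, the cluster density obeys a power-law lower bound, and an upper bound nearly matches it. The proof makes no closure assumption.

## II. The model

There are $N$ oscillators with voltages $x_i\in[0,1]$, initially independent and uniform. Between firings,
$$\dot x_i=S_0-\gamma x_i,\qquad \gamma>0.$$
When a cluster of $j$ oscillators charges up to $1$, it raises every other voltage by $j/N$. Oscillators carried to threshold by this pulse are *absorbed*. They emit no pulse on this occasion, and they reset to $0$ with the firing cluster.

As in [5], we take
$$S_0=\frac{(e^{2\gamma}+2e^\gamma-1)\gamma}{(e^\gamma-1)(e^\gamma+3)}.$$
It is convenient to define
$$R=\frac{S_0}{S_0-\gamma}=\frac{e^{2\gamma}+2e^\gamma-1}{2},\qquad \theta=\frac1{R-1},\qquad \kappa=1-\frac1R .$$
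An uncoupled oscillator has period $\gamma^{-1}\log R$, which lies in $[1,2]$.

Let $c_j(t)$ be the expected number of $j$-clusters divided by $N$. We follow the total cluster density and the mass in small clusters,
$$c(t)=\sum_jc_j(t),\qquad \mu(t)=\sum_{j\le t}jc_j(t).$$
The prediction of [5], for integer $n$ and $0\le\tau\le1$, is
$$c(n+\tau)=\Big(\frac2{e^\gamma+3}\Big)^n\Big[1-\frac\theta2\big(e^{2\gamma\tau}-1\big)\Big].\tag{1}$$

## III. Results

**Theorem.** *For each $\alpha\in(0,1/100]$ there are constants $\gamma_0$ and $A$, depending only on $\alpha$, with the following property. If $\gamma\ge\gamma_0$, all limit points of $c(t)$ and $\mu(t)$ as $N\to\infty$ satisfy*
$$c(t)\ge\frac{e^{-2\gamma}}{A\,(t+e^{\gamma/2})^{1+\alpha}}\qquad(t\ge0),\tag{2}$$
$$c(t)\le\frac{Ae^{-2\gamma}}t,\qquad \frac{e^{-2\gamma}}{At}\le\mu(t)\le\frac{Ae^{-2\gamma}}t\qquad(t\ge Ae^{\gamma/2}).\tag{3}$$
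*For each such $\gamma$ there is also an $\alpha'>0$ with $c(t)=O(t^{-1-\alpha'})$. Thus $\alpha$ cannot be replaced by zero in (2).*

We first reduce the dynamics to a model on the line. We then describe two regimes of that model and show how they fit together. The three lemmas are proved in the Appendix.

### A. Gap dynamics

Label the oscillators in order of decreasing initial voltage. We may write
$$1-x_j(0)=\frac{g_0+\dots+g_{j-1}}Y,\qquad Y=g_0+\dots+g_N,$$
where $(g_l)_{l\in\mathbb Z}$ are independent exponential variables of mean one. The cyclic order never changes, so each cluster is an arc of labels. We call its first label the *leader*, and write $m_i$ for the size of the cluster led by $i$. Smaller labels are *ahead* of larger ones.

An oscillator that has been reset $n$ times is in *round* $n$. For such an oscillator, put
$$\zeta=\frac YNe^{\gamma t}R^{-n},\qquad u=N(1-x+\theta)\zeta .$$
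Then $u$ is constant between firings and equals $N\theta\zeta$ at threshold. A reset from threshold leaves it unchanged. A pulse from an $m$-cluster lowers it by $\zeta m$.

Write $G_{ij}=u_j-u_i$. In each round the leaders are processed in order. A leader $i$ that has not been absorbed fires, and absorbs each later leader $j$ with $G_{ij}\le\zeta m_i$. If $j$ is the next leader to fire, then
$$G_{ij}\longmapsto G_{ij}-\zeta m_i+\zeta m_j/R,\tag{4}$$
with each $\zeta$ evaluated at the corresponding firing. This is the leaky version of Bottani's gap recursion [3].

The *line model* applies these rules to the labels $\mathbb Z$. The initial gap between $l$ and $l+1$ is $g_l$, and round $n$ has a prescribed constant strength $\zeta_n\le2R$. We can also run the rules on an *isolated* interval of labels, whose first label is never absorbed. *Stage* $n$ is the state after rounds $0,\dots,n-1$.

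For a label $l$ and a leader $j$, define
$$F_l(n)=\sum_{s<n}\zeta_s\mathbf 1\{l\text{ fires in round }s\},\qquad M_j(n)=\sum_{s<n}\zeta_sm_j(s).$$
For an isolated interval $J$, define
$$D_n(J)=\sum_{l\in J}\big(g_l-\kappa F_l(n)\big).$$
Let $\Gamma_j(n)$ be the gap between leader $j$ and the preceding leader. Set $\Gamma_j=0$ if $j$ is not a leader.

We will use three facts repeatedly. The first is *separation*: while $j$ remains a leader, the labels before $j$ and those from $j$ onward evolve as two isolated systems, and neither history depends on $g_{j-1}$.

Second, summing (4) gives, for leaders $i<j$,
$$G_{ij}(n)=D_n([i,j))+\big(M_j(n)-M_i(n)\big)/R .\tag{5}$$

Third, a pulse covers all the gaps it absorbs, so $\Gamma_j$ increases by at most $\zeta_sm_j/R$ in round $s$. With (5), this gives
$$\Gamma_j\le g_{j-1}+M_j/R,\qquad D_n([i,j))\le g_{j-1}+M_i/R\ \text{ if $[i,j)$ is one cluster}.\tag{6}$$
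For the last cluster of an isolated interval, the second inequality follows by appending a distant label.

On the line, let $f_n$ be the probability that a given label fires in round $n$, and let $\nu_n$ be the density of leaders at stage $n$. The gap length per label is
$$V_n=\mathbb E\,\Gamma_0(n)=1-\kappa\,\mathbb EF_0(n),\qquad V_{n+1}=V_n-\kappa\zeta_nf_n .\tag{7}$$

It bounds the number of clusters. Given the other gaps, $j$ is a leader exactly when $g_{j-1}$ exceeds some threshold. In that case $\Gamma_j$ is $g_{j-1}$ minus a constant, and is positive, so it is at least the overshoot. The overshoot has mean one, and therefore
$$\nu_n\le V_n .\tag{8}$$

The strengths in the real system vary slowly with the rescaled label $\eta=j/(N\theta)\in[0,R-1]$.

**Lemma 1.** *The line model is well defined. Almost surely, every sequence $N\to\infty$ has a subsequence along which the strengths converge uniformly, in each round, to nondecreasing functions $\zeta_n(\eta)$ satisfying*
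$$\frac{d\zeta_n}{d\eta}=V_n-\zeta_nf_n,\qquad \zeta_0(0)=1,\qquad \zeta_{n+1}(0)=\frac{\zeta_n(R-1)}R.\tag{9}$$
*Here $V_n(\eta)$ and $f_n(\eta)$ belong to the line model with strengths $(\zeta_s(\eta))_s$. At each stage, the fraction of labels that are leaders, or that lie in clusters below a given size, converges to the $\eta$-average of its line-model value.*

Our bounds will hold for every such limit, so we do not need uniqueness in (9). They pass to ensemble averages by Fatou's lemma.

### B. The first period

In round $0$, each firing singleton absorbs a Poisson number of oscillators with mean $\zeta_0$. Hence $f_0=\nu_1=1/(1+\zeta_0)$, and (9) gives
$$(1+\zeta_0)^2=4+2\eta,\qquad \zeta_0(R-1)=e^\gamma .$$
The round ends at $t=1$. The density lost by time $t\le1$ is
$$\theta\int(1-\nu_1)\,d\eta=\theta\int_1^{e^{\gamma t}}\zeta\,d\zeta.$$
So (1) is exact on $[0,1]$, for every $\gamma>0$.

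Write $Z_n=\zeta_n(0)$ and $v_n=V_n(0)$. From (9),
$$RZ_{n+1}\le Z_n+\int_0^{R-1}V_n\,d\eta .\tag{10}$$
For $n\ge1$ we have $V_n\le V_1\le d\zeta_0/d\eta+1/R$, so the integral is at most $e^\gamma$. Since $Z_1=e^\gamma/R$, induction gives
$$Z_n\le e^\gamma/(R-1)\qquad(n\ge1).\tag{11}$$
When $\gamma$ is large, the first labels therefore feel only weak pulses after round $0$.

### C. Dilute and collapsed regimes

From now on, fix $\alpha$ and put
$$\varepsilon=\alpha/800,\qquad n_0=\lfloor R^{1/4}\rfloor,\qquad \bar n=n+n_0 .$$
A bar always denotes this shift. We take $\gamma$, and hence $n_0$, sufficiently large in terms of $\alpha$.

Call a sequence of strengths *dilute up to $n$* if
$$1\le\zeta_0\le2,\qquad \zeta_s\le\varepsilon V_s/\bar s\quad(1\le s<n).$$
Then $V_1\ge1/3$, and by (7) the product $\bar s^{2\varepsilon}V_s$ is nondecreasing for $1\le s\le n$. In particular,
$$V_n\ge\bar n^{-2\varepsilon},\qquad \sum_{s<n}\zeta_s\le\log\bar n .\tag{12}$$

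In this regime the clusters stay small.

**Lemma 2.** *Let $\zeta$ be dilute up to $n\ge1$, and let $J$ be a finite isolated interval.*

*(a) If $|J|\ge\bar n^{\alpha/4}$, then $\mathbb P\big(D_n(J)\le V_n|J|/2\big)\le\exp(-|J|/\bar n^{\alpha/4})$.*

*(b) If $|J|\ge\bar n^{\alpha}$, then $\mathbb P(J\text{ is one cluster at stage }n)\le\exp(-|J|/\bar n^{\alpha/2})$.*

*(c) If $|J|\ge\bar n^{\alpha}$, then $\mathbb P\big(D_n(J)\ge2V_n|J|\big)\le\exp(-|J|/\bar n^{\alpha})$.*

*(d) If $\zeta'$ is also dilute up to $n$, and $|\zeta_s-\zeta_s'|\le1/\bar n$ for $s<n$, then*
$$|V_n-V_n'|\le\sum_{s<n}|\zeta_s-\zeta'_s|+V_n/4 .$$

By separation, we may sum (b) over the intervals containing a given label. This gives
$$\mathbb P(\text{its cluster at stage $n$ has size}\ge\bar n^\alpha)\le\bar n^{-20}.\tag{13}$$

If instead the pulses stay strong for long enough, the gaps collapse.

**Lemma 3.** *Fix $a\in(0,1]$, let $C=\lceil e^{100/a}\rceil$, and let $\gamma$ be large in terms of $a$ and $\alpha$. Suppose that $m=0$ or that $\zeta$ is dilute up to $m$. Suppose also that $\bar n\ge C\bar m$ and*
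$$\zeta_r\ge aV_m/\bar r\quad(\bar m\le\bar r<C\bar m),\qquad \zeta_r\ge\bar r^{-51/50}\quad(m\le r<n).$$
*Then $V_n\le\bar n^{-10}$.*

### D. Later periods

Which labels belong to which regime? We show that the boundary lies at $\eta$ of order $1/\bar n$.

Put $b=\varepsilon/10$, and take $C$ from Lemma 3 with $a=b/32$. Choose $\beta\in(0,b]$ with $(2C)^{2\beta}\le2$. These constants depend only on $\alpha$. We prove by induction that
$$Z_r\le\beta v_r/\bar r\qquad(r\ge1).\tag{14}$$

If (14) holds up to $n$, then $\bar r^{2\beta}v_r$ is nondecreasing for $1\le r\le n+1$. So $v_r$ loses at most a factor $2$ when $\bar r$ is multiplied by $2C$. Also $v_1\ge1/2$ and $v_r\ge\bar r^{-2\beta}$. By (11), $Z_r\le2/n_0^2$, so (14) holds whenever $\bar r\le2Cn_0$.

Now assume (14) up to some $n$ with $\bar n\ge2Cn_0$.

*The first labels are dilute.* We claim that for $1\le r\le n$ and $\eta\le b/\bar r$,
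$$v_r/2\le V_r(\eta)\le2v_r,\qquad \zeta(\eta)\text{ is dilute up to }r+1.\tag{15}$$
Suppose this is known below $r$. By (9), we have $0\le\zeta_0(\eta)-1\le\eta$, and $0\le\zeta_s(\eta)-Z_s\le2\eta v_s$ for $1\le s<r$. Each of these differences is at most $1/\bar r$. Their sum is at most
$$\eta+\frac{2\eta\bar rv_r}{1-2\beta}\le4bv_r .$$
Lemma 2(d) now gives the first part of (15). The second follows because
$$\zeta_r(\eta)\le Z_r+2\eta v_r\le3bv_r/\bar r\le\varepsilon V_r(\eta)/\bar r.$$

*The later labels feel stronger pulses.* On $[0,b/\bar r]$ we have $d\zeta_r/d\eta\ge V_r-\zeta_r\ge v_r/4$. Since $\zeta_r$ is nondecreasing,
$$\zeta_r(\eta)\ge\frac{bv_r}{8\bar r}\ge\bar r^{-51/50}\qquad\Big(\eta\ge\frac b{2\bar r},\ 1\le r\le n\Big).\tag{16}$$

*So they collapse.* Take $\eta\ge Cb/\bar n$. Let $m\ge1$ be the largest integer with $\bar m\le b/\eta$, or put $m=0$ if there is none. Then $C\bar m\le\bar n$, and (16) applies for $\max(m,1)\le r\le n$. For those $r$ with $\bar r<C\bar m$,
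$$V_m(\eta)\le2v_{\max(m,1)}\le4v_r.$$
Together with (15) and $\zeta_0\ge1$, this verifies the hypotheses of Lemma 3. Hence
$$V_n(\eta)\le\bar n^{-10}\qquad(\eta\ge Cb/\bar n).\tag{17}$$

For smaller $\eta$, apply (15) at $\bar m=\lfloor\bar n/C\rfloor$. This gives $V_n(\eta)\le V_m(\eta)\le4v_n$. Since $R\le\bar n^4$,
$$\int_0^{R-1}V_n\,d\eta\le\frac{4Cbv_n}{\bar n}+R\bar n^{-10}\le\frac{5Cbv_n}{\bar n}.\tag{18}$$
Substituting into (10), we obtain for large $R$
$$Z_{n+1}\le\frac{(\beta+5Cb)v_n}{R\bar n}\le\frac{\beta v_{n+1}}{\bar n+1}.$$
This closes the induction.

### E. Cluster densities

It remains to convert rounds into time. Pulses only advance an oscillator, so each has been reset at least $n$ times by time $2n$. On the other hand, the firings of round $n$ begin at a time $t_n$ with $e^{\gamma t_n}=R^nZ_n$. By (9) and (16),
$$e^{\gamma t_n}\ge R^{n-1}\bar n^{-2}>R^{n/2}\qquad(n\ge4),\tag{19}$$
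where we used $\bar n\le(n+1)R^{1/4}$. Thus $t_n>n/2$.

For the lower bounds, take $n=\lceil2t\rceil+4$. The clusters at time $t$ refine those at stage $n$. By (13) and (15), at least half the labels with $\eta\le b/\bar n$ lie in clusters smaller than $\bar n^\alpha$. These labels make up a fraction at least $b/(2R\bar n)$ of the population, so
$$c(t)\ge\frac b{2R\bar n^{1+\alpha}},\qquad \mu(t)\ge\frac b{2R\bar n}\quad\text{if }t\ge\bar n^\alpha .$$

For the upper bounds, take $n=\lfloor t/2\rfloor$, with $\bar n\ge2Cn_0$. Equations (8), (17) and (18) give
$$c(t)\le\frac{5Cb\,\theta v_n}{\bar n},\qquad \mu(t)\le\frac{Cb\,\theta}{\bar n}+t\,\bar n^{-10}.\tag{20}$$
Since $v_n\le1$ and $e^{2\gamma}/2\le R\le e^{2\gamma}$, we have proved (2) and (3).

Finally, let $\bar n'=2\bar n$. A label's cluster grows each time that label is absorbed. So (13) implies $\sum_{n<r<n'}f_r(0)\ge\bar n/4$. In these rounds $Z_r\ge bv_{n'}/(16R\bar n)$, by (9) and (16). Equation (7) now gives
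$$v_n\ge\Big(1+\frac{\kappa b}{64R}\Big)v_{n'} .$$
Hence $v_n=O(n^{-\alpha'})$ for some $\alpha'>0$, and (20) completes the proof of the theorem. ∎

## IV. Breakdown of approximations

Throughout this section, $\gamma\ge\gamma_0$.

### A. Uniformity assumption

The rate equations spread the clusters evenly at the start of every period. Equations (15) and (17) show how far this is from the truth. At a late stage $n$, almost all of the gap length belongs to a fraction $O(1/n)$ of the population. These oscillators are far apart compared with their pulses, so they rarely merge.

The predicted constant period fails too. By (11) and (19),
$$t_n=n\gamma^{-1}\log R-O(\log\bar n).$$
The mean period therefore tends to that of an uncoupled oscillator, rather than to $1$.

The feedback resembles Lifshitz–Slyozov coarsening [10], particularly the simplified model of Carr and Penrose [11]. There a conserved quantity passes to ever fewer particles, which slows the evolution. We used this analogy as a guide, but no result from that theory.

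### B. Final stages of the process

The slow decay is not caused by a shortage of clusters. At each fixed $t$, their number is still proportional to $N$.

Nor is the discrepancy confined to late times. At $t=3$, equation (1) gives at most $8e^{-3\gamma}$. The true value is at least a constant times $e^{-(5+\alpha)\gamma/2}$, by (2). Their ratio grows exponentially with $\gamma$.

## V. Conclusion

For strongly leaky oscillators with additive pulses and uniform initial voltages, the large-$N$ cluster density decays algebraically. Its upper and lower decay exponents both tend to $1$ as $\gamma\to\infty$, and the mass in clusters of size at most $t$ is of exact order $1/t$. No theory that predicts exponential decay can be correct in this regime.

Our threshold $\gamma_0$ is very large, and we have not computed it. The theorem says nothing about the values $\gamma=0.9$ and $\gamma=2$ simulated in [5]. Whether the decay is algebraic for every $\gamma>0$ remains open, as does the exact exponent of $c(t)$ at fixed $\gamma$.

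## Appendix

### A. Proof of Lemma 1

*Cuts.* We first find labels that survive for all strengths up to $2R$. Put $H_0(j)=0$, and call $j$ an *$r$-cut* if $g_{j-1}>1+H_r(j)$. If $j_1>j_2>\cdots$ are the $r$-cuts ahead of $j=j_0$, set
$$H_{r+1}(j)=H_r(j)+\sup_{p\ge1}\big[2R(j_{p-1}-j_p)-(p-1)\big].$$
Inductively, $H_r(j)$ is finite and depends only on the $g_l$ with $l<j-1$. So the $r$-cuts have positive density. The ergodic theorem gives $j_{p-1}-j_p=o(p)$, and hence $H_{r+1}(j)$ is finite too.

In an isolated interval, every $r$-cut is a leader at stage $r$. Unless it is the first label, it has $\Gamma_j(r)\ge g_{j-1}-H_r(j)>1$. To see this by induction, note that a cluster in $[j_p,j_{p-1})$ has size at most $j_{p-1}-j_p$. Its pulse must cross $p-1$ gaps longer than $1$ before entering $\Gamma_j$. So it removes at most $H_{r+1}(j)-H_r(j)$ from that gap. This argument allows the strengths to depend on the label.

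By separation, the history between two cuts does not depend on the surrounding interval. Letting the interval increase to $\mathbb Z$ defines the line model.

*The finite system.* Round $n$ ends within $n+1$ free periods, so its strengths are at most $RY/N\le2R$ for large $N$. The only new feature is the seam between labels $N$ and $1$.

By induction on $r$, the conclusion about $r$-cuts holds outside the first $o(N)$ labels. Indeed, these valid cuts have spacings $o(N)$, so every cluster has size $o(N)$. A pulse coming from the seam then crosses only $o(N)$ cuts, and hence only $o(N)$ labels.

Take valid cuts $i=N-o(N)$ and $j=o(N)$. When $j$ first fires, both voltages are $o(1)$. Each later cycle multiplies their difference by at most $R$, apart from the pulses of the clusters from $i$ to $j$, which total $o(1)$. Thus $j$ ends round $n+1$ a time $o(1)$ after $i$ ends round $n$. This gives the boundary conditions in (9).

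Let $\zeta_{n,l}$ be the strength when label $l$ ends round $n$. Sum the threshold condition $u=N\theta\zeta$ over successive firings, and use (5). For valid $(n+1)$-cuts $i<j$, this gives
$$N\theta(\zeta_{n,j}-\zeta_{n,i})=\sum_{i\le l<j}\big(g_l-\kappa F_l(n)-\zeta_{n,l}\mathbf 1\{l\text{ fires in round }n\}\big)+o(N).\tag{21}$$
The left side is nonnegative, and the right side is at most $j-i+o(N)$. A diagonal subsequence of the strengths therefore converges uniformly to Lipschitz functions.

For fixed strengths, each absorption decision compares a nonempty sum of gaps with one of countably many numbers. Ties have probability zero. So the history between consecutive $(n+1)$-cuts is unchanged by small enough perturbations of the strengths, even label-dependent ones.

Given $\delta>0$, each point of $[0,2R]^{n+1}$ thus has a neighborhood on which the history is constant, except on a set of labels of density below $\delta$. Choose a finite subcover and apply the ergodic theorem at its centers. As $\delta\to0$, this shows that the line-model means are continuous, and that averages over macroscopic ranges of labels converge to them uniformly in the strengths. Equation (21) becomes (9), and the claims about clusters follow in the same way. ∎

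### B. Proof of Lemma 2

We use induction on $n$. The plan is to prove concentration at a much earlier stage $k$, and then show that few firings are missed afterwards. Put
$$K=\bar n^{\alpha/40},\qquad k=\max(1,\lfloor K\rfloor-n_0),\qquad L=\lceil K^5\rceil .$$
Either $k=1$, or $k<n$ and $\bar k\le K$. In both cases $\bar k\ge K-1$ and $F_l(k)\le\log K$. By (12), $V_n\ge K^{-1/10}$.

*Step 1: large clusters cover few labels.* Becoming one cluster in isolation plays the role of internal spanning in bootstrap percolation [12]. For disjoint intervals, these events are independent.

Let $X$ be large. Suppose that, at some stage, each interval of length $y\ge X^\alpha$ is one cluster with probability at most $e^{-2\lambda y}$, where $\lambda=X^{-\alpha/2}/2$. Let $Q$ count the labels of an isolated interval $J$ that lie in clusters of size at least $X^\alpha$. Summing over families of disjoint intervals gives
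$$\mathbb Ee^{\lambda Q}\le\Big(1+\sum_{y\ge X^\alpha}e^{-\lambda y}\Big)^{|J|}\le\exp(\lambda X^{-20}|J|).$$
Therefore
$$\mathbb P(Q\ge\rho|J|)\le\exp\Big(-\frac{\rho|J|}{4X^{\alpha/2}}\Big)\qquad(\rho\ge2X^{-20}).\tag{22}$$

By induction, this applies at stages $1\le s<n$ with $X=\bar s$. It also applies at stage $k$ with $X=K$. When $k=1$, this is because $y$ labels form one cluster with probability at most $2^{y-1}/(y-1)!$.

*Step 2: influence has short range.* Call a window $W$ of $L$ labels *good* if:

- in isolation it has no cluster of size at least $K$ at stage $k$;
- $D_s(I)>V_s|I|/2$ for all $1\le s<k$ and all subintervals with $|I|\ge K^2$;
- every run of $\lfloor K^2\rfloor$ initial gaps contains one larger than $2$.

By induction and a union bound, a window is bad with probability at most $K^{-3}$.

Call a leader $j$ *safe* in round $s$ if $G_{ij}>\zeta_sm_i$ for every leader $i\in(j-K,j)$. A safe leader cannot be absorbed without creating a cluster larger than $K$.

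In an isolated good window, for each $s<k$, every leader is safe or has a safe leader fewer than $K^2$ labels ahead. For $s=0$, use a gap larger than $2$. For $s\ge1$, step repeatedly from an unsafe leader to a leader that witnesses this. If the steps covered $j-i\ge K^2$ labels, we would have $G_{ij}\le\zeta_s(j-i)$. But (5) gives
$$G_{ij}\ge V_s(j-i)/2-K\log K>\zeta_s(j-i).$$

Now embed a good window in a larger system, and suppose that it meets no cluster of size at least $K$ at stage $k$. Suppose the two evolutions have the same leaders on a subinterval through stage $s$. By (5), their sizes and gaps agree there, except within $K$ labels of its ends. They consequently share safe leaders, and from a shared safe leader onward they make the same decisions in round $s$.

The interval of agreement thus shrinks by at most $2K^2$ at each end per round. So the two values of $F_l(k)$ agree for all but $5K^3$ labels of $W$.

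*Step 3: concentration at stage $k$.* Let $\widetilde V=\mathbb ED_k(W)/L$. Embedding $W$ in $\mathbb Z$ and using Step 2 gives $|\widetilde V-V_k|\le1/K$.

Divide an interval $J$ with $|J|\ge K^{10}$ into windows and a remainder. The isolated windows are independent. Apply Hoeffding's inequality to their sums of $F_l(k)$ and to the number of bad windows. Apply the Chernoff bound to $\sum g_l$, and (22) with $X=K$ and $\rho=K^{-7}$. Outside events of probability $O(e^{-c_0|J|/K^9})$, with $c_0>0$ an absolute constant, we find that:

- the total of the isolated sums and $\sum g_l$ are each within $|J|/(4K)$ of their means;
- Step 2 identifies $F_l(k)$ with its isolated value for all but $O(K^{-2}|J|)$ labels.

Hence
$$\mathbb P\big(\big|D_k(J)-V_k|J|\big|>2|J|/K\big)\le e^{-|J|/K^{10}} .\tag{23}$$

*Step 4: missed firings.* Put
$$\Delta_l=\sum_{k\le s<n}\zeta_s\mathbf 1\{l\text{ is absorbed in round }s\}.$$
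Split the rounds $k,\dots,n-2$ into at most $2\log\bar n$ ranges $[s,s')$, with $\bar s'=\min(2\bar s,\bar n-1)$. Call $l$ *exceptional* if its cluster has size at least $(\bar s')^\alpha$ at some endpoint $s'$.

Each absorption enlarges the cluster. A label that is not exceptional therefore has
$$\Delta_l\le\sum_{\text{ranges}}2\bar s^{\,\alpha-1}+1/\bar k\le K^{-1/2}/2,$$
where the term $1/\bar k$ covers round $n-1$. Every label has $\Delta_l\le\log\bar n$. By (13) at the earlier stages, the mean on the line satisfies $0\le\mathbb E\Delta_0\le K^{-1/2}$.

Likewise, (22) with $\rho=K^{-2}$ shows that $\sum_J\Delta_l\le K^{-1/2}|J|$, except with probability
$$2\log\bar n\;\exp\big(-|J|/(4K^2\bar n^{\alpha/2})\big).\tag{24}$$
Now use the identity
$$D_n(J)-V_n|J|=D_k(J)-V_k|J|+\kappa\sum_{l\in J}(\Delta_l-\mathbb E\Delta_0).$$
Since $V_n\ge K^{-1/10}$, part (a) follows from (23) and $\Delta_l\ge0$. Part (c) follows from (23) and (24).

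*Step 5: part (b).* Put $x=|J|/K$. Discard the event that some gap in $J$ exceeds $x$. Also discard the event that, for some $1\le s\le n$, an initial segment $I$ with $|I|\ge x$ has $D_s(I)\le V_s|I|/2$. By (a), the discarded probability is at most
$$|J|e^{-x}+n|J|e^{-x/\bar n^{\alpha/4}}\le e^{-|J|/\bar n^{\alpha/2}}.$$

Let $i$ be the first label of $J$, and set $y_s=x+M_i(s)/R$. On the remaining event, (6) gives $m_i(s)\le2y_s/V_s$. So $y_1\le2x$ and $y_{s+1}\le(1+\varepsilon/\bar s)y_s$. It follows that
$$m_i(n)\le4x\,\bar n^{3\varepsilon}<|J|,$$
because $K=\bar n^{20\varepsilon}$. Thus $J$ is not one cluster.

*Step 6: part (d).* Run both sequences on the same isolated window through stage $k$. At the first decision where they differ, the two values of $G_{ij}-\zeta_sm_i$ lie on opposite sides of zero. By (5), these values differ by at most $3LK/\bar n$.

Fix $s$ and $j$, and condition on all gaps other than $g_{j-1}$. By separation, whenever $j$ is still a leader, this decision variable is $g_{j-1}$ minus a constant. The density of $g_{j-1}$ is at most one. So the histories differ with probability at most $6L^2K^2/\bar n\le K^{-2}$.

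This gives $|\widetilde V-\widetilde V'|\le1/K$, and hence $|V_k-V_k'|\le3/K$. By Step 4,
$$|V_n-V_n'|\le\sum_{s<n}|\zeta_s-\zeta_s'|+3/K+K^{-1/2},$$
which proves (d). ∎

### C. Proof of Lemma 3

The difficulty is that a large cluster may be absorbed round after round, and so never fire. Each such absorption, however, uses up a leader ahead of it. We exploit this with weights that decrease slowly from one cluster to the next.

*Weights.* For an integer $\Lambda\ge8$, put $q=1-1/\Lambda$. A *$\Lambda$-weight* is a translation-covariant function $\omega$ of the gaps, with
$$0\le\omega_l\le1,\qquad \omega_{l+1}\ge q\omega_l.$$
Brackets denote the mean per label on $\mathbb Z$. Moving a term from a cluster to its leader, or from one leader to the next, does not change this mean.

Let $\xi$ be a nonnegative translation-covariant field whose sum over any $\Lambda$ consecutive labels is at most $\delta\Lambda$. Since $\omega_l\le3\omega_{l+r}$ for $0\le r<\Lambda$, averaging over $r$ gives
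$$\langle\omega\xi\rangle\le3\delta\langle\omega\rangle .\tag{25}$$

For any nonnegative translation-covariant field $\xi$, say that stage $s$ has the *bound* $(w,\xi,\Lambda)$ if
$$\langle\omega\Gamma(s)\rangle\le w\langle\omega\rangle+\langle\omega\xi\rangle$$
for every $\Lambda$-weight that is constant on the clusters of that stage. A bound remains true when $\Lambda$ increases. Taking $\omega=1$ shows that it implies $V_s\le w+\langle\xi\rangle$.

*Step 1: contraction.* Consider stages $s<s'$, and let $\omega$ be a $\Lambda$-weight that is constant on the clusters of stage $s'$. Write $\phi_l=F_l(s')-F_l(s)$. For a leader $j$ at stage $s'$, let $\Phi_j$ be the sum of $\phi_l$ over its cluster.

For consecutive leaders $i<j$ at stage $s'$, equation (5) and the argument for (6) give
$$\Gamma_j(s')\le G_{ij}(s)-\kappa\Phi_i+\Phi_j/R,\qquad \Gamma_j(s')\le\Gamma_j(s)+\Phi_j/R .\tag{26}$$
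Multiply the first inequality by $q\omega_i$ and the second by $\omega_j-q\omega_i\ge0$. Adding them gives
$$\omega_j\Gamma_j(s')\le\sum_{i<l\le j}\omega_l\Gamma_l(s)-q\kappa\,\omega_i\Phi_i+\omega_j\Phi_j/R .$$
Since $q\kappa-1/R\ge1/2$, averaging yields
$$\langle\omega\Gamma(s')\rangle\le\langle\omega\Gamma(s)\rangle-\tfrac12\langle\omega\phi\rangle .\tag{27}$$
In particular, bounds persist at later stages.

Suppose now that stage $s$ has the bound $(w,\xi,\Lambda)$. Suppose also that $\sum_{s\le r<s'}\zeta_r$ is at least $4w$ after its $2\Lambda$ largest terms are removed.

Within each cluster of stage $s'$, number the clusters of stage $s$ as $p=0,1,\dots$. Put $\widetilde\omega=q^p\omega$ on the $p$th of them. This is a $\Lambda$-weight, constant on the clusters of stage $s$.

A label in the $p$th old cluster is absorbed at most $p$ times between the two stages. So $\phi_l\ge4w$ when $p\le2\Lambda$, while $\widetilde\omega\le e^{-2}\omega$ when $p>2\Lambda$. Therefore
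$$w\langle\widetilde\omega\rangle\le\tfrac14\langle\omega\phi\rangle+e^{-2}w\langle\omega\rangle .$$
The two weights agree at surviving leaders. The second inequality in (26) then gives
$$\langle\omega\Gamma(s')\rangle\le\langle\widetilde\omega\Gamma(s)\rangle+\frac{\langle\omega\phi\rangle}R\le\tfrac12\langle\omega\phi\rangle+e^{-2}w\langle\omega\rangle+\langle\omega\xi\rangle .$$
Adding (27) cancels the firing term. We conclude that stage $s'$ has the bound $(0.6w,\xi,\Lambda)$.

This step can be repeated. Suppose $\zeta_r\ge z_r$, where $z_r$ is nonincreasing. In each repetition, set aside $2\Lambda$ rounds, and then continue until the following $z_r$ sum to four times the current $w$. We can make $P$ repetitions in any range of rounds for which
$$\sum z_r\ge10w+P(2\Lambda+1)\max z_r .\tag{28}$$

*Step 2: rare regions.* The field $\xi$ will hold the unusually large gaps of stage $m$. We sort them by scale, using a sparsity argument of the kind developed by Gács [13]. Put
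$$L_0=\bar m^{1/2},\qquad L_{\ell+1}=L_\ell^{3/2},\qquad d_\ell=L_\ell^{1/10},\qquad \Lambda_\ell=\lceil L_\ell\rceil .$$

Call an interval $I$ *irregular* if, in isolation, it is one cluster at stage $m$ or has $D_m(I)\ge2V_m|I|$. Call a label $x$ *$\ell$-marked* if $g_{x-1}\in[d_\ell,d_{\ell+1})$, or if $x$ lies in an irregular interval whose length is in that range. Since $d_0\ge\bar m^{2\alpha}$, Lemma 2(b,c) bounds the probability of this by $L_\ell^{-101}$. For $m=0$, the Chernoff bound does the same.

Let $\mathcal A_0$ be the set of $0$-marked labels. Let $\mathcal A_{\ell+1}$ consist of the $(\ell+1)$-marked labels, together with those $x\in\mathcal A_\ell$ for which some $y\in\mathcal A_\ell$ has $4L_\ell<|x-y|\le L_{\ell+1}$.

Membership in $\mathcal A_\ell$ depends only on the gaps within distance $2L_\ell$. Its probability $p_\ell$ therefore satisfies
$$p_{\ell+1}\le L_{\ell+1}^{-101}+2L_{\ell+1}p_\ell^2,$$
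and so $p_\ell\le L_\ell^{-100}$.

Put $\mathcal B_\ell=\bigcup_{h\ge\ell}\mathcal A_h$ and $\xi^{(\ell)}=\Gamma(m)\mathbf 1_{\mathcal B_\ell}$. A leader $x\notin\mathcal B_\ell$ has $m_x<d_\ell$ and $g_{x-1}<d_\ell$. By (6) and (12), both $\Gamma_x(m)$ and $M_x(m)$ are then at most $d_\ell^2$. This has three consequences.

First,
$$\langle\xi^{(\ell)}\rangle\le\sum_{h\ge\ell}p_hd_{h+1}^2\le L_\ell^{-99}.\tag{29}$$

Second, $\xi^{(\ell)}-\xi^{(\ell+1)}$ is supported on $\mathcal A_\ell\setminus\mathcal A_{\ell+1}$. Any $\Lambda_{\ell+1}$ consecutive labels contain at most $5L_\ell$ points of that set. Its sum over them is thus at most $5L_\ell d_{\ell+1}^2=5L_{\ell+1}^{13/15}$. By (25),
$$\text{the bound }(w,\xi^{(\ell)},\Lambda_\ell)\text{ implies the bound }\big(w+15L_{\ell+1}^{-2/15},\,\xi^{(\ell+1)},\,\Lambda_{\ell+1}\big).\tag{30}$$

Third, consider the leaders outside $\mathcal B_0$ among $\Lambda_0$ consecutive labels. Let $i$ and $j$ be the first and last of them. If $j-i<d_0$, their gaps sum to at most $(d_0+1)d_0^2$. Otherwise $[i,j)$ is not irregular, and by (5) the sum is at most
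$$\Gamma_i+G_{ij}\le2d_0^2+2V_m\Lambda_0.$$
In both cases it is at most $3V_m\Lambda_0$, by (12). So (25) shows that stage $m$ has the bound $(9V_m,\xi^{(0)},\Lambda_0)$.

*Step 3: iteration.* In phase $\ell$ we make $\lceil250\log L_\ell\rceil$ contractions. This reduces any $w\le9$ below $L_\ell^{-99}$.

Phase $0$ uses the rounds with $\bar m\le\bar r<C\bar m$, and $z_r=aV_m/\bar r$. The left side of (28) is at least $aV_m\log C\ge100V_m$. The right side is $90V_m+O(V_m\bar m^{-1/2}\log\bar m)$, so (28) holds.

Phase $\ell\ge1$ uses the rounds with $L_\ell^2\le\bar r<2L_\ell^2$, and $z_r=(2L_\ell^2)^{-51/50}$. These rounds come after those of the previous phase. By (30), we may begin with the bound $(16L_\ell^{-2/15},\xi^{(\ell)},\Lambda_\ell)$. The left side of (28) is at least $L_\ell^{-1/25}/3$, and the right side is $O(L_\ell^{-2/15})$. Again (28) holds.

Let $\ell$ be the last phase whose rounds all precede stage $n$. Then $\bar n<2L_{\ell+1}^2=2L_\ell^3$. By (29) and the monotonicity of $V$,
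$$V_n\le2L_\ell^{-99}\le\bar n^{-10}.\qquad∎$$
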